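\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Mixing of the Gibbs sampler on the $n$-simplex\\ by a change of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Smith's theorem that the pairwise Gibbs sampler on
the $n$-simplex has total variation mixing time of order $n\log n$. From any
starting point, the state at time $t$ is the image of a uniform point under an
explicit, independent random map, and this map can shrink volume only slightly.
No non-Markovian coupling is needed. The resulting bound
$3n^{3/2}e^{-t/(6n)}$ holds for all $n\ge2$ and is stronger than the original one.
\end{abstract}

\section{Introduction}\label{sec1}

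How long must a Gibbs sampler on a convex body run before its output can be
treated as uniform? It is often easy to show that two copies of the sampler,
driven by the same random numbers, approach each other. On a continuous space
this does not by itself bound the total variation distance, since the copies
need never meet. This paper concerns a basic example in which passing from
closeness to total variation has been the hard part of the analysis.

Let $\Delta_n=\{x\in\mathbb R^n : x[i]\ge0,\ \sum_i x[i]=1\}$, and let $U_n$ be
the uniform distribution on $\Delta_n$. A step of the sampler picks a uniform
pair $i<j$ and an independent uniform $\lambda\in(0,1)$, and makes the
replacement
\begin{equation}\label{move}
 (x[i],\,x[j])\ \longmapsto\
 \bigl(\lambda(x[i]+x[j]),\ (1-\lambda)(x[i]+x[j])\bigr).
\end{equation}
The other coordinates do not change. Writing $K_n^t$ for the $t$-step kernel,
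we measure convergence by
\[
 d_n(t)=\sup_{x\in\Delta_n}\ \sup_{A\subset\Delta_n\text{ Borel}}
 \bigl|K_n^t(x,A)-U_n(A)\bigr| .
\]

Aldous and Fill \cite{AF} bounded the mixing time by $O(n^2\log n)$. Aldous
conjectured that the right order is $n\log n$, and Smith \cite{Sm} proved this.
Smith first brings two copies close together. He then makes them meet by a
non-Markovian coupling, which is guided by nested partitions built from the
future updates. The later worst-case total variation bounds of this order that
we know of rest on the same construction. These include the bound of Pillai and
Smith \cite{PS} for Kac's walk on the sphere, and the extensions to other graphs
in \cite{Sm2,Chen}. For the weaker Wasserstein distance, cutoff is proved in
\cite{CQS}.

Our starting point comes from a different line of work. The sampler is the
Kipnis--Marchioro--Presutti model \cite{KMP} on the complete graph. De Masi,
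Ferrari and Gabrielli \cite{DFG} found that the coordinatewise ratio of this
process to a stationary copy, the \emph{hidden temperature}, evolves by random
averaging. They showed that if the ratio is initially independent of the
stationary copy, then it remains so; see also \cite{GRT}. After normalization,
this covers a chain started at a vertex of the simplex, but not at a general
point. Jain and Mizgerd \cite{JM} use such a representation to prove total
variation cutoff for Kac's walk started at a coordinate vector.

We add two observations that handle every starting point. The initial ratio may
be allowed to depend on the stationary copy, because the dependence can be
written down exactly (Lemma~\ref{rep}). The map that results satisfies an
expansion estimate that is linear in the starting point (Lemma~\ref{vol}).
This gives the following form of Smith's theorem.

\begin{theorem}[Simplex mixing time]\label{main}
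For all $n\ge2$ and $t\ge0$,
\begin{equation}\label{upper}
 d_n(t)\le 3n^{3/2}e^{-t/(6n)} .
\end{equation}
In particular, for all $n\ge2$, $C>0$ and $t>10Cn\log n$,
\begin{equation}\label{smith}
 d_n(t)<n^{3-C}+2n^{-C/2-1/4}+4n^{11/4-C}.
\end{equation}
If instead $0<C<1$ and $t_n<(1-C)n\log n$, then $d_n(t_n)\to1$ as $n\to\infty$.
\end{theorem}

Theorem 1.1 of \cite{Sm} consists of the last assertion and of \eqref{smith}
for $C>3$ and $n$ large in terms of $C$. To get \eqref{smith} from
\eqref{upper}, note that $3n^{3/2-5C/3}<4n^{11/4-C}$. Inequality \eqref{upper}
bounds the mixing time by $9n\log n+O(n)$.

The upper bound is proved in Sections \ref{sec2}--\ref{sec4} and the lower
bound in Section~\ref{sec5}. Section~\ref{sec6} treats nonuniform choices of
the pair. No result from the papers cited above is assumed.

\section{Notation, a basic lemma and strategy}\label{sec2}

The move \eqref{move} multiplies the column vector $x$ by a nonnegative matrix
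$M_{i,j,\lambda}$. This matrix agrees with the identity except for the block
\[
 \begin{pmatrix}\lambda&\lambda\\ 1-\lambda&1-\lambda\end{pmatrix}
\]
in rows and columns $i,j$. On a row vector $a$ it acts by averaging:
$aM_{i,j,\lambda}$ is obtained from $a$ by replacing both $a[i]$ and $a[j]$
with $\lambda a[i]+(1-\lambda)a[j]$.

Fix $x\in\Delta_n$, and let $\Delta_n^\circ$ be the set of points of $\Delta_n$
with all coordinates positive. Let $(i_s,j_s,\lambda_s)_{s\ge1}$ be the random
choices made by the sampler. Put $X_0=x$, let $Y_0$ be uniform on
$\Delta_n^\circ$ and independent of these choices, and set
\[
 X_s=M_{i_s,j_s,\lambda_s}X_{s-1},\qquad Y_s=M_{i_s,j_s,\lambda_s}Y_{s-1}.
\]
Then $X_t$ has law $K_n^t(x,\cdot)$, and $Y_t\in\Delta_n^\circ$. We record the
proportion that step $s$ overwrites in the second chain, and define
\[
 \mu_s=\frac{Y_{s-1}[i_s]}{Y_{s-1}[i_s]+Y_{s-1}[j_s]},\qquad
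 N_s=M_{i_s,j_s,\mu_s},\qquad B_t=N_1N_2\cdots N_t ,
\]
with $B_0$ the identity. Restoring the old proportion undoes the step, that is,
$Y_{s-1}=N_sY_s$. Therefore
\begin{equation}\label{undo}
 Y_0=B_tY_t .
\end{equation}
In particular, no row of $B_t$ is zero.

The next lemma is a form of reversibility. Its counterpart for independent
exponential variables appears in the proof of \cite[Theorem 2.2]{DFG}.

\begin{lemma}[Exchange]\label{exch}
The triples $(i_s,j_s,\mu_s)_{s\le t}$ have the same joint law as
$(i_s,j_s,\lambda_s)_{s\le t}$. The point $Y_t$ is uniform and independent of
$(i_s,j_s,\mu_s)_{s\le t}$, and hence of $B_t$.
\end{lemma}

\begin{proof}
Condition on all the pairs. For a pair $i<j$, describe $y\in\Delta_n^\circ$ by
the proportion $u=y[i]/(y[i]+y[j])$ and the coordinates $(y[k])_{k\ne i,j}$. In
these variables the density of $U_n$ is proportional to
$1-\sum_{k\neq i,j}y[k]$. So $u$ is uniform on $(0,1)$ and independent of
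$(y[k])_{k\ne i,j}$. The map $(Y_{s-1},\lambda_s)\mapsto(Y_s,\mu_s)$ only
exchanges this proportion with $\lambda_s$. Thus each arrow in
\[
 (Y_0,\lambda_1,\lambda_2,\dots,\lambda_t)\mapsto
 (Y_1,\mu_1,\lambda_2,\dots,\lambda_t)\mapsto\cdots\mapsto
 (Y_t,\mu_1,\mu_2,\dots,\mu_t)
\]
preserves the uniform distribution on $\Delta_n^\circ\times(0,1)^t$. The last
vector therefore has this distribution, whatever the pairs are.
\end{proof}

The rest of the upper bound has two stages. First we show that each row of
$B_t$ is nearly constant after $O(n\log n)$ steps. Then we express $X_t$ as a
function of $Y_t$ determined by $B_t$, and show that this function nearly
preserves $U_n$ when the rows are nearly constant. By Lemma~\ref{exch},
conditioning on $B_t$ leaves $Y_t$ uniform, so $X_t$ is nearly uniform.

\section{First stage: contraction}\label{sec3}

For a nonzero vector $a$ with nonnegative entries, let
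$\rho(a)=\min a/\max a$ be the ratio of its smallest and largest entries. The
variance calculation below is the usual one for averaging processes; compare
\cite{AL}, \cite{KQS} and \cite[Lemma 3.1]{Sm}.

\begin{lemma}[Flat rows]\label{flat}
For each $k$, the $k$th row $a_t$ of $B_t$ satisfies
$E[1-\rho(a_t)]\le3\sqrt n\,e^{-t/(6n)}$.
\end{lemma}

\begin{proof}
Let $V(a)=\min_{b\in\mathbb R}\sum_l(a[l]-b)^2$. The minimum is attained at the
mean $\bar a$ of the entries. Fix $a$ and put $v[l]=a[l]-\bar a$. For a fixed
pair $i<j$ and a uniform $\mu$, keeping $b=\bar a$ after the step gives
\begin{align}
 E[V(aM_{i,j,\mu})]
 &\le V(a)-v[i]^2-v[j]^2+2E\bigl[(\mu v[i]+(1-\mu)v[j])^2\bigr]\notag\\
 &=V(a)-\tfrac13(a[i]-a[j])^2 .\label{onestep}
\end{align}
The average of $(a[i]-a[j])^2$ over all pairs is $2V(a)/(n-1)$. We have
$a_s=a_{s-1}N_s$ and $V(a_0)\le1$, so Lemma~\ref{exch} gives
\[
 E[V(a_t)]\le\Bigl(1-\frac{2}{3(n-1)}\Bigr)^t\le e^{-2t/(3n)}.
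\]
Since $(\max a-\min a)^2\le2V(a)$, it follows that
$E[\max a_t-\min a_t]\le\sqrt2\,e^{-t/(3n)}$.

By \eqref{undo}, $Y_0[k]$ is a weighted average of the entries of $a_t$. Hence,
for $0<\eta<1$,
\[
 P[\max a_t\le\eta]\le P\bigl[Y_0[k]\le\eta\bigr]=1-(1-\eta)^{n-1}\le n\eta .
\]
Splitting according to whether $\max a_t\le\eta$, we obtain
\[
 E[1-\rho(a_t)]=E\Bigl[\frac{\max a_t-\min a_t}{\max a_t}\Bigr]
 \le n\eta+\frac{\sqrt2\,e^{-t/(3n)}}{\eta}.
\]
Now take $\eta=n^{-1/2}e^{-t/(6n)}$.
\end{proof}

\section{Second stage: change of variables}\label{sec4}

For a nonnegative $n\times n$ matrix $B$ with no zero row, define
$\Phi_B:\Delta_n^\circ\to\Delta_n$ by
\begin{equation}\label{phi}
 \Phi_B(y)[i]=\sum_{k=1}^n x[k]\,\frac{B[k,i]\,y[i]}{(By)[k]} .
\end{equation}
In words, we reweight $y$ by the $k$th row of $B$, normalize, and average over
$k$ using the starting point $x$. If every row is constant, $\Phi_B$ is the
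identity.

\begin{lemma}[Representation]\label{rep}
For every $t\ge0$, $X_t=\Phi_{B_t}(Y_t)$.
\end{lemma}

\begin{proof}
Let $R_s$ be the row vector with entries $R_s[l]=X_s[l]/Y_s[l]$. Step $s$
changes only its entries at $(i,j)=(i_s,j_s)$. There the factors $\lambda_s$
and $1-\lambda_s$ cancel, leaving
\[
 R_s[i]=R_s[j]=\frac{X_{s-1}[i]+X_{s-1}[j]}{Y_{s-1}[i]+Y_{s-1}[j]}
 =\mu_sR_{s-1}[i]+(1-\mu_s)R_{s-1}[j].
\]
Thus $R_s=R_{s-1}N_s$, and so $R_t=R_0B_t$. By \eqref{undo},
$R_0[k]=x[k]/(B_tY_t)[k]$. Substituting into $X_t[i]=R_t[i]\,Y_t[i]$ gives the
claim.
\end{proof}

The vector $R_s$ is the hidden temperature of \cite{DFG}. When $x$ is a vertex,
\eqref{phi} has a single term, and Lemmas \ref{exch} and \ref{rep} give the
analogue of \cite[Proposition 2.2]{JM} for uniform $\lambda$.

\begin{lemma}[Nearly uniform image]\label{vol}
Let $c=\sum_k x[k]\,\rho(B[k,\cdot])$. For every Borel set $A\subset\Delta_n$,
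\[
 \bigl|U_n(\Phi_B^{-1}(A))-U_n(A)\bigr|\le(n-1)(1-c).
\]
\end{lemma}

\begin{proof}
We may assume $c>0$. We first show that
\begin{equation}\label{expand}
 \|\Phi_B(y)-\Phi_B(z)\|_1\ge c\,\|y-z\|_1\qquad(y,z\in\Delta_n^\circ).
\end{equation}
Let $S=\{i:y[i]>z[i]\}$ and $\delta=\frac12\|y-z\|_1$. The entries of $y-z$ sum
to $\delta$ over $S$ and to $-\delta$ over its complement. For a row $a$ of
$B$, put
\[
 p=\sum_{i\in S}a[i]y[i],\qquad q=\sum_{i\notin S}a[i]y[i],
\]
and define $p',q'$ in the same way from $z$. Both $p-p'$ and $q'-q$ are at
least $\delta\min a$, and $p+q\le\max a$. Therefore
\[
 \frac{p}{p+q}-\frac{p'}{p'+q'}
 =\frac{(p-p')q'+(q'-q)p'}{(p+q)(p'+q')}
 \ge\frac{\delta\min a}{p+q}\ge\delta\rho(a).
\]
Averaging over the rows with weights $x[k]$ gives
$\sum_{i\in S}(\Phi_B(y)[i]-\Phi_B(z)[i])\ge c\delta$. Since $\Phi_B(y)$ and
$\Phi_B(z)$ both have total mass $1$, this proves \eqref{expand}.

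By \eqref{expand}, the smooth map $\Phi_B$ is injective. Its derivative $D$ at
any point is a linear map of the $(n-1)$-dimensional space
$H=\{h:\sum_ih[i]=0\}$ to itself, and satisfies $\|Dh\|_1\ge c\|h\|_1$. So $D$
is invertible, and the image under $D$ of the unit $\ell^1$-ball of $H$
contains the ball of radius $c$. Comparing volumes gives
$|\det D|\ge c^{n-1}$. The change of variables formula now yields
\[
 U_n(A)\ge c^{n-1}\,U_n(\Phi_B^{-1}(A)).
\]
Hence $U_n(\Phi_B^{-1}(A))-U_n(A)\le1-c^{n-1}\le(n-1)(1-c)$. Replacing $A$ by
its complement gives the bound in the other direction.
\end{proof}

We can now prove \eqref{upper}. By Lemmas \ref{rep} and \ref{exch},
$K_n^t(x,A)=E[U_n(\Phi_{B_t}^{-1}(A))]$. Lemmas \ref{vol} and \ref{flat} then
give
\[
 \bigl|K_n^t(x,A)-U_n(A)\bigr|
 \le(n-1)\sum_{k=1}^n x[k]\,E\bigl[1-\rho(B_t[k,\cdot])\bigr]
 \le3n^{3/2}e^{-t/(6n)} .
\]

\section{Lower bound}\label{sec5}

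This argument is Smith's \cite[Section 5]{Sm}, and we include it for
completeness. Start at $x=(1,0,\dots,0)$. A positive coordinate stays positive.
When there are $k$ positive coordinates, a step creates another exactly when it
pairs one of them with a zero coordinate, which has probability
$p_k=k(n-k)/\binom n2$. The first time $\tau$ at which the chain lies in
$\Delta_n^\circ$ is therefore a sum of independent geometric variables with
means
\[
 \frac1{p_k}=\frac{n-1}{2}\Bigl(\frac1k+\frac1{n-k}\Bigr),
 \qquad 1\le k\le n-1 .
\]
Consequently
\[
 E[\tau]=(n-1)\sum_{k=1}^{n-1}\frac1k\ge(n-1)\log n,\qquad
 \operatorname{Var}[\tau]\le\sum_{k=1}^{n-1}\frac1{p_k^2}
 \le(n-1)^2\sum_{k=1}^{n-1}\frac1{k^2}\le2n^2 .
\]
Let $t<(1-C)n\log n$ and $n>1/C$, so that $E[\tau]-t>(Cn-1)\log n>0$. Since
$U_n(\Delta_n^\circ)=1$, Chebyshev's inequality gives
\[
 d_n(t)\ge1-P[\tau\le t]\ge1-\frac{2n^2}{(Cn-1)^2(\log n)^2}.
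\]
The right side tends to $1$. This completes the proof of Theorem~\ref{main}.
\qed

\section{Closely related walks}\label{sec6}

In the upper bound, the uniform choice of the pair was used only to average
\eqref{onestep}. Suppose instead that each step picks the pair $i<j$ with
probability $w_{ij}$, and that $\gamma>0$ satisfies
\[
 \sum_{i<j}w_{ij}(a[i]-a[j])^2\ge\gamma V(a)\qquad\text{for all }a\in\mathbb R^n.
\]
The best such $\gamma$ is the spectral gap of the graph Laplacian with weights
$w_{ij}$. Now \eqref{onestep} gives $E[V(a_t)]\le e^{-\gamma t/3}$. Taking
$\eta=n^{-1/2}e^{-\gamma t/12}$ in the proof of Lemma~\ref{flat}, and changing
nothing else, bounds the total variation distance from every starting point by
\[
 3n^{3/2}e^{-\gamma t/12}.
\]
The mixing time is thus $O(\gamma^{-1}\log n)$. For connected graphs, a bound
of this order is proved in \cite[Theorem 5.5]{Chen}, by way of a discrete
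particle system and Smith's coupling.

\end{document}
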